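# The Exact PID Gain Region for Scalar Second-Order Nonlinear Systems with Velocity-Driven Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all constant PID gains that globally regulate a class of scalar second-order plants with memory. The static part of the plant may be nonaffine in the input. Its slopes in position and velocity are bounded above by $L_1,L_2\ge0$, and its slope in the input is at least one. The acceleration also contains an unmodeled term whose $L^2$ gain from the velocity is at most $D$. This term may be nonlinear, time-varying, delayed, or produced by internal states. We prove that the class is regulated if and only if one cubic is Hurwitz and $D$ is below an explicit margin $\Gamma$. For $D=0$ this recovers the Routh–Hurwitz characterization of Zhao, Zhu and Guo. For $D>0$ the boundary is the curve in Yao's sufficient condition, with $D$ as its width parameter, so that curve is exact for the present, larger class. For trajectories starting at the equilibrium, we also find the exact worst-case $L^2$ gain to the velocity and a sharp ellipse bound on the error and its derivative. Finally, if the unmodeled term is driven by the position error instead, no PID gains regulate the class, however small its positive gain bound.

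## I. Introduction

How much unmodeled dynamics can a fixed PID controller withstand when the static nonlinearity of the plant is also unknown? For a linear plant, the answer is the reciprocal of an $H_\infty$ norm [6], [8]. For a class of nonlinear plants, the linear members give only an upper bound on the tolerance. We show that this bound is attained for scalar second-order plants with one-sided slope bounds, provided the unmodeled dynamics are driven by the velocity.

For plants without memory, Zhao and Guo [3] and Zhang and Guo [4] gave explicit sufficient gain conditions. Yao [1] enlarged their regions to $p>\Pi(q)$, where $p$ and $q$ are shifted proportional and derivative gains. This left a gap to the Routh–Hurwitz condition $pq>k_i$. Zhao, Zhu and Guo [2] then proved that the Routh–Hurwitz condition is sufficient, even for nonaffine plants with one-sided derivative bounds. Their theorem is the closest earlier result. It concerns autonomous, undisturbed plants, and it does not cover delays, time variation or internal dynamics. Zhao [5] found exact regions, with a frequency-domain description, for plants with two or more coordinates. Those plants have two-sided state-derivative bounds and again have no memory.

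Our proof builds on the Hamilton–Jacobi storage function introduced in [2]. The new step is a change of coordinates that divides the available damping into three parts. It produces a dissipation inequality that loses nothing on the extremal linear plant. Using the estimate of [2] unchanged gives a strictly smaller region when $D>0$, as Section V-A shows.

The contributions are the following.

1. Theorem 1 gives the exact gain region for nonaffine plants with one-sided slope bounds and velocity-driven unmodeled dynamics. It contains the main theorem of [1] and the scalar regulation theorem of [2].
2. Theorem 2 gives the exact worst-case energy gain and a sharp peak bound over the nonlinear class, for trajectories starting at the equilibrium.
3. Proposition 1 identifies the boundary of the region with Yao's curve.
4. Proposition 2 shows that the reduction to linear plants fails for unmodeled dynamics driven by the position error.

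Section II sets up the problem, Section III states the results, and Section IV proves them. Section V discusses the mechanism and its limits. Section VI works out an example, and Section VII concludes.

*Notation.* We write $\|v\|_T^2=\int_0^Tv(t)^2\,dt$ and $s^+=\max\{s,0\}$. Subscripts $y$ and $m$ denote partial derivatives. A polynomial is Hurwitz if all its roots have negative real parts.

## II. Problem Formulation

The plant and the controller are

$$
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,u)+w, \tag{1}
$$

$$
u=k_pe+k_i\xi+k_d\dot e,\qquad \dot\xi=e=y^*-x_1, \tag{2}
$$

where all variables are scalar and the set point $y^*$ is constant. Fix $L_1,L_2,D\ge0$. Let $\mathcal F$ be the set of continuous functions $f:\mathbb R^3\to\mathbb R$ such that

- $f-L_1x_1$ is nonincreasing in $x_1$;
- $f-L_2x_2$ is nonincreasing in $x_2$;
- $f-u$ is nondecreasing in $u$.

The $C^1$ members of $\mathcal F$ form the class of [2].

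A *trajectory* is a locally absolutely continuous solution of (1)–(2) on an interval $[0,t_+)$, with $t_+\le\infty$ and $w$ locally square integrable. Uniqueness is not assumed. A trajectory is *admissible* if there is a constant $c\ge0$ such that

$$
\|w\|_T^2\le D^2\|x_2\|_T^2+c\qquad\text{for all }T<t_+. \tag{3}
$$

The constant $c$ accounts for initially stored energy. Condition (3) covers the following cases.

- *Time-varying or position-dependent damping:* $|w|\le D|x_2|$.
- *An unknown constant delay:* $\dot x_2=g(x_1,x_2,x_2(t-\tau),u)$, where $g(x_1,x_2,0,u)$ belongs to $\mathcal F$ and $g$ is $D$-Lipschitz in its third argument.
- *Internal dynamics of any order* with a storage function $S\ge0$ satisfying $\dot S\le D^2x_2^2-w^2$.

The gains *regulate the class* if, for all $f\in\mathcal F$ and $y^*\in\mathbb R$, every admissible trajectory has bounded $(x_1,x_2,\xi)$ and, when $t_+=\infty$, satisfies $(e,\dot e)\to0$. Boundedness rules out finite escape of these states.

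Set

$$
k=k_i,\qquad p=k_p-L_1,\qquad a=k_d-L_2,\qquad \chi(s)=s^3+as^2+ps+k.
$$

The polynomial $\chi$ is Hurwitz exactly when

$$
k>0,\qquad p>0,\qquad pa>k. \tag{4}
$$

Suppose $k>0$, and let $u^*$ be the unique solution of $f(y^*,0,u^*)=0$. Put $x=\xi-u^*/k$, $y=e$, $z=\dot e=-x_2$ and $d=-w$. The closed loop takes the normal form

$$
\begin{aligned}
\dot x&=y,\qquad \dot y=z,\\
\dot z&=-kx-py-az-N(y,z,kx+k_py+k_dz)+d,
\end{aligned} \tag{5}
$$

where

$$
N(y,z,v)=f(y^*-y,-z,u^*+v)-v+L_1y+L_2z.
$$

The function $N$ is continuous and nondecreasing in each argument, and $N(0,0,0)=0$. We call $f=L_1x_1+L_2x_2+u$ the *extremal linear plant*. For this plant $N=0$, and the transfer function from $d$ to $z$ is $s^2/\chi(s)$.

## III. Main Results

Under (4), define

$$
\Gamma=\min_{\omega>0}\frac{|\chi(j\omega)|}{\omega^2}
=\min_{\Omega>0}\left[\Big(a-\frac k\Omega\Big)^2+\frac{(\Omega-p)^2}{\Omega}\right]^{1/2}. \tag{6}
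$$

The minimum is positive. Differentiation shows that it is attained at the unique positive root of

$$
\Omega^3-(p^2-2ak)\Omega-2k^2=0. \tag{7}
$$

**Theorem 1.** Let $L_1,L_2,D\ge0$ and $(k_p,k_i,k_d)\in\mathbb R^3$. The following are equivalent.

(i) The gains regulate the class.

(ii) With $y^*=0$, the controller gives $e(t)\to0$ for every linear delay plant

$$
\dot x_1=x_2,\qquad \dot x_2=L_1x_1+L_2x_2+u+b+\delta x_2(t-\tau), \tag{8}
$$

with $b\in\mathbb R$, $0\le\delta\le D$ and $\tau\ge0$, from all continuous initial data.

(iii) Condition (4) holds and $D<\Gamma$.

When these hold, every admissible trajectory with $t_+=\infty$ satisfies $(x,y,z)\to0$ and $z\in L^2$. Moreover, for fixed $f$ and $y^*$, the supremum of $|(x,y,z)|$ tends to zero as the initial state of (5) and $c$ tend to zero.

For $D=0$, condition (iii) reduces to (4), which is the region of [2, Theorem 2.3].

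The next theorem shows that the extremal linear plant is also the worst case for performance. For $\mu>0$, define

$$
r=\frac k\mu,\qquad \beta=\frac{\mu p-k}{\mu^2},\qquad \alpha=a-\mu-\beta. \tag{9}
$$

**Theorem 2.** Assume (4). Consider any $f\in\mathcal F$, any set point, and any trajectory starting at the equilibrium $(x,y,z)=0$. Condition (3) is not required.

(a) For every $T<t_+$,

$$
\|\dot e\|_T\le\Gamma^{-1}\|w\|_T. \tag{10}
$$

The constant $\Gamma^{-1}$ cannot be reduced.

(b) Let $0\le D<\Gamma$, and let $\mu$ be the smallest solution of $4\alpha\beta=D^2$ with $\mu\ge k/p$. This solution exists and has $\alpha>0$. For every $T<t_+$,

$$
2\alpha\big(\dot e(T)^2+r\,e(T)^2\big)\le\|w\|_T^2-D^2\|\dot e\|_T^2. \tag{11}
$$

For the extremal linear plant and any prescribed terminal pair $(e,\dot e)$, the left side equals the infimum of the right side over all horizons and inputs reaching that pair.

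An admissible trajectory starting at the equilibrium therefore stays in the ellipse $\dot e^2+re^2\le c/(2\alpha)$, whatever $f$ is. For $D=0$, (11) reads

$$
\dot e(T)^2+p\,e(T)^2\le\frac{p}{2(pa-k)}\,\|w\|_T^2. \tag{12}
$$

For comparison with [1], define, for $k,q>0$ and $L\ge0$,

$$
\Pi_L(q)=\inf_{0<\mu<q}\left[\frac k\mu+\frac\mu4\Big(\sqrt{q+2L-\mu}-\sqrt{q-\mu}\Big)^2\right].
$$

Yao's theorem concerns $\dot x_2=g(x_1,x_2)+u$ with $g\in C^1$, $g_{x_1}\le L_1$ and $|g_{x_2}|\le L$. It gives global asymptotic stability when $k>0$, $k_d>L$ and $p>\Pi_L(k_d-L)$.

**Proposition 1.** Put $q=k_d-L_2-D$. Condition (iii) is equivalent to

$$
k>0,\qquad q>0,\qquad p>\Pi_D(q). \tag{13}
$$

Furthermore, $\Pi_0(q)=k/q$, and $\Pi_L(q)$ is strictly increasing in $L$.

Yao's theorem follows by taking $L_2=0$, $D=L$, $f=g(x_1,0)+u$ and $w=g(x_1,x_2)-g(x_1,0)$. More generally, (13) shows that the static bound $L_2$ only shifts $k_d$. The dynamic bound $D$ alone lifts the boundary above $k/q$.

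*Remark 1.* For $D>0$, the necessity proof uses a delay. For a narrower family, such as memoryless time-varying damping, we claim only that (iii) is sufficient.

The choice of the velocity in (3) is essential.

**Proposition 2.** Replace (3) by

$$
\|w\|_T^2\le\varepsilon^2\|e\|_T^2+c\qquad\text{for all }T<t_+. \tag{14}
$$

For every $\varepsilon>0$, no PID gains regulate the resulting class. In contrast, under (4) the linear members of $\mathcal F$ have uniformly bounded $L^2$ gains from $w$ to $e$.

## IV. Proofs of Main Results

### A. A storage lemma

The function in the next lemma comes from the equation $W_y=R(y,\mu W_m,m)$. This equation, and its use as a storage function for PID loops, are due to Zhao, Zhu and Guo [2]. We need a version with an input and without strict monotonicity in $y$, so we give a complete proof. It uses a monotone difference scheme in the spirit of [9].

**Lemma 1.** Let $\alpha,\mu>0$, and let $R:\mathbb R^3\to\mathbb R$ be continuous with $R(0,0,0)=0$. Suppose that $R(y,z,m)$ is nondecreasing in $y$, that $R-\alpha z$ is nondecreasing in $z$, and that $R+m$ is nonincreasing in $m$. Then there is a locally Lipschitz function $W\ge0$ on $\mathbb R^2$, with $W(0,0)=0$, that has the following property. If $z$ is continuous, $d\in L^2(0,T)$, and

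$$
\dot y=z,\qquad \dot m=\mu\big(R(y,z,m)-d\big),
$$

then

$$
W(y(T),m(T))-W(y(0),m(0))\le\int_0^T\sigma\,dt, \tag{15}
$$

where $\sigma=z\big(R(y,z,m)-d\big)+d^2/(4\alpha)$.

*Proof.* Write $\rho(y,m)=R(y,0,m)$.

*An algebraic inequality.* Suppose that $P=R(y,Z,m)$ and $PZ\le0$. For all $z$ and $d$, with $R=R(y,z,m)$,

$$
\begin{aligned}
Pz+Z(R-d)-z(R-d)&=PZ-(z-Z)(R-P)+(z-Z)d\\
&\le-\alpha(z-Z)^2+(z-Z)d\le\frac{d^2}{4\alpha}.
\end{aligned}
$$

Hence

$$
Pz+Z(R-d)\le\sigma. \tag{16}
$$

*The difference scheme.* Fix $h\in(0,1]$. Let $\Phi(y,m,A,B)$ be the unique solution $v$ of

$$
v=A+hR\big(y,\mu(B-v)/h,m\big).
$$

The right side is continuous and decreasing in $v$, so $\Phi$ is well defined and continuous. It is nondecreasing in $y$, $A$ and $B$, and nonincreasing in $m$. Also, $\Phi(y,m,0,0)$ has the sign of $\rho(y,m)$. Define $U_0=0$ and

$$
U_{n+1}(y,m)=\Phi\big(y,m,U_n(y-h,m),U_n(y,m+h)\big)^+.
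$$

By induction, $U_n\le U_{n+1}$, and each $U_n$ is continuous, nondecreasing in $y$ and nonincreasing in $m$. Each $U_n$ also vanishes on $\{\rho\le0\}$, because this set is preserved by decreasing $y$ or increasing $m$.

Where $\rho>0$, the value of $\Phi$ in the recursion is positive. Therefore

$$
\begin{aligned}
0\le\frac{U_{n+1}(y,m)-U_n(y-h,m)}h
&=R\Big(y,\ \mu\frac{U_n(y,m+h)-U_{n+1}(y,m)}h,\ m\Big)\\
&\le\rho(y,m)-\alpha\mu\frac{U_{n+1}(y,m)-U_n(y,m+h)}h.
\end{aligned} \tag{17}
$$

The last step uses that the middle argument of $R$ is nonpositive. It follows that, at every point,

$$
U_{n+1}(y,m)\le U_{n+1}(y,m+h)+\frac h{\alpha\mu}\rho^+(y,m).
$$

Iterate this inequality in $m$. Since $\rho(y,m+ih)\le\rho(y,m)-ih$, at most $1+\rho^+/h$ terms are nonzero. Thus $U_{n+1}\le\rho^+(\rho^++1)/(\alpha\mu)$, and $U_n$ increases to a finite limit $U^h$.

Set

$$
P^h=\frac{U^h(y,m)-U^h(y-h,m)}h\ge0,\qquad
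Z^h=\mu\frac{U^h(y,m+h)-U^h(y,m)}h\le0.
$$

Both vanish on $\{\rho\le0\}$. On $\{\rho>0\}$, letting $n\to\infty$ in (17) gives

$$
P^h=R(y,Z^h,m),\qquad P^h+\alpha|Z^h|\le\rho.
$$

By (16), for all $y,m,z,d$,

$$
P^hz+Z^h(R-d)\le\mathbf 1_{\{\rho>0\}}\,\sigma. \tag{18}
$$

*Passage to the limit.* The quotients $P^h$ and $Z^h$ are locally bounded, uniformly in $h$. Since $U^h$ is monotone in each variable, on every bounded set we have

$$
|U^h(\zeta)-U^h(\zeta')|\le C(|\zeta-\zeta'|+h),
$$

with $C$ independent of $h$. Also $U^h(0,0)=0$. The Arzelà–Ascoli diagonal argument gives a sequence $h\to0$ along which $U^h$ converges locally uniformly to a locally Lipschitz function $U\ge0$.

Along this sequence, $P^h\to U_y$ and $Z^h\to\mu U_m$ in distributions, and hence weak-* in $L^\infty$ on bounded sets. Inequality (18) is linear in $(P^h,Z^h)$. So for each fixed $(z,d)$,

$$
U_yz+\mu U_m(R-d)\le\mathbf 1_{\{\rho>0\}}\,\sigma\qquad\text{for a.e. }(y,m).
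$$

The function $-R(-y,-z,-m)$ satisfies the same hypotheses as $R$. Let $\tilde U$ be the function constructed from it. Evaluating its inequality at $(-y,-m,-z,-d)$ shows that $\tilde U(-y,-m)$ satisfies the last display with $\{\rho<0\}$ in place of $\{\rho>0\}$.

Put $W(y,m)=U(y,m)+\tilde U(-y,-m)$. The set $\{\rho=0\}$ contains one point for each $y$, so it has measure zero. For each fixed $(z,d)$ we obtain

$$
W_yz+\mu W_m(R-d)\le\sigma\qquad\text{for a.e. }(y,m). \tag{19}
$$

*Integration along curves.* Mollify $W$ in $(y,m)$ with a nonnegative kernel of small support. The mollified function satisfies (19) everywhere, up to an error bounded by $(|z|+\mu\sup|W_m|)$ times the oscillation of $R(\cdot,z,\cdot)$ over the support of the kernel. Here the supremum is local. The error does not depend on $d$, and it tends to zero uniformly for $(y,z,m)$ in compact sets. Integrating along the curve and removing the mollification proves (15). ∎

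### B. A polynomial identity

With the notation (9),

$$
\chi(s)=(s^2+\beta s+r)(s+\mu)+\alpha s^2.
$$

Reversing the sign of $\beta$ defines

$$
\begin{aligned}
\chi_\mu(s)&=(s^2-\beta s+r)(s+\mu)+\alpha s^2\\
&=s^3+(\mu+\alpha-\beta)s^2+(r-\mu\beta)s+k.
\end{aligned}
$$

**Lemma 2.** Assume (4). Then $4\alpha\beta\le\Gamma^2$ for every $\mu>0$. Moreover, there is $\mu_*>k/p$ such that

- $\chi_\mu$ is Hurwitz for $k/p\le\mu<\mu_*$;
- $\alpha>0$ and $\beta\ge0$ for $k/p\le\mu\le\mu_*$;
- $4\alpha\beta=\Gamma^2$ at $\mu=\mu_*$.

*Proof.* Let $G=(s^2+r)(s+\mu)+\alpha s^2$. Then $\chi=G+\beta s(s+\mu)$ and $\chi_\mu=G-\beta s(s+\mu)$. At $s=j\omega$,

$$
|\chi|^2-|\chi_\mu|^2=4\beta\,\mathrm{Re}\big[G\,\overline{s(s+\mu)}\big]=4\alpha\beta\,\omega^4. \tag{20}
$$

This proves $4\alpha\beta\le\Gamma^2$.

At $\mu=k/p$ we have $\beta=0$, so $\chi_\mu=\chi$ is Hurwitz. At $\mu=2k/p$ the coefficient $r-\mu\beta$ vanishes, so $\chi_\mu$ is not Hurwitz. Let $\mu_*$ be the first value above $k/p$ at which $\chi_\mu$ is not Hurwitz. By continuity of the roots, $\chi_{\mu_*}$ has a root $j\omega_*$ on the imaginary axis. Since $k\ne0$, we may take $\omega_*>0$. Then (20) gives $4\alpha\beta=\Gamma^2$ at $\mu_*$.

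On $[k/p,\mu_*]$ we have $\beta\ge0$. The Routh–Hurwitz inequalities and continuity give

$$
(\mu+\alpha-\beta)(r-\mu\beta)\ge\mu r,\qquad 0\le r-\mu\beta\le r.
$$

Hence $\alpha\ge\beta$, which is positive for $\mu>k/p$. At $\mu=k/p$, we have $\alpha=a-k/p>0$. ∎

### C. Proof of Theorem 1

*Dissipation inequality.* Assume (4) and take $\mu\in[k/p,\mu_*]$. Introduce the coordinate

$$
m=-kx-\mu\beta y-\mu z. \tag{21}
$$

Since $p=r+\mu\beta$ and $a=\mu+\alpha+\beta$,

$$
kx+k_py+k_dz=-m+(L_1+r)y+(L_2+\alpha+\beta)z.
$$

Define

$$
R(y,z,m)=\alpha z-m+N\big(y,\ z,\ -m+(L_1+r)y+(L_2+\alpha+\beta)z\big).
$$

The coefficients $L_1+r$ and $L_2+\alpha+\beta$ are positive, and $N$ is nondecreasing in each argument. So $R$ satisfies the hypotheses of Lemma 1. System (5) becomes

$$
\dot y=z,\qquad \dot z=-ry-\beta z-(R-d),\qquad \dot m=\mu(R-d). \tag{22}
$$

Let

$$
V=\tfrac12z^2+\tfrac r2y^2+W(y,m).
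$$

The derivative of the quadratic part is $-\beta z^2-z(R-d)$. Integrating it and adding (15) gives

$$
4\alpha V(T)+4\alpha\beta\|z\|_T^2\le4\alpha V(0)+\|d\|_T^2. \tag{23}
$$

*Boundedness and stability.* Assume (iii) and choose $\mu=\mu_*$. For an admissible trajectory, (3) and (23) yield

$$
4\alpha V(T)+(\Gamma^2-D^2)\|z\|_T^2\le4\alpha V(0)+c. \tag{24}
$$

Thus $y$ and $z$ are bounded and $z\in L^2(0,t_+)$. By (3), also $d\in L^2(0,t_+)$.

Let $K=\sup_t|R(y(t),z(t),0)|$, which is finite. Because $R+m$ is nonincreasing in $m$, we have $mR\le-m^2+K|m|$. Therefore

$$
\frac d{dt}m^2\le-\mu m^2+2\mu K^2+2\mu d^2,
$$

and so

$$
m(t)^2\le m(0)^2+2K^2+2\mu\|d\|_t^2. \tag{25}
$$

Hence $m$ is bounded, and by (21) so is $x$.

If the initial state and $c$ tend to zero, then $V(0)\to0$. By (24) and (3), the suprema of $|y|$ and $|z|$ and the $L^2$ norm of $d$ tend to zero. Then $K\to0$, and (25) gives the stability assertion.

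*Convergence.* Let $t_+=\infty$. The derivative $\dot z$ is the sum of a bounded function and an $L^2$ function, so $z$ is uniformly continuous. Since $z\in L^2$, it follows that $z\to0$. For every $H>0$, Taylor's formula for $x$ gives

$$
|y(t)|\le\frac2H\sup|x|+\frac H2\sup_{s\ge t}|z(s)|.
$$

Letting $t\to\infty$ and then $H\to\infty$ shows that $y\to0$.

Now integrate the last equation of (5) over $[t,t+1]$. The variation of $x$ on this interval and the integral of $d$ both tend to zero. By uniform continuity of $N$ on bounded sets,

$$
kx(t)+N(0,0,kx(t))\to0.
$$

The two terms never have opposite signs, so $x\to0$. This proves (iii)$\Rightarrow$(i) and the additional assertions.

*Necessity.* Solutions of (8) under (2) exist for all $t\ge0$. They satisfy (3) with $w=\delta x_2(t-\tau)$ and $c=\delta^2\int_{-\tau}^0x_2^2\,dt$. Thus (i) implies (ii).

Assume (ii). The closed loop is

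$$
\dddot\xi+a\ddot\xi+p\dot\xi+k\xi=-b+\delta\,\ddot\xi(t-\tau).
$$

For $\delta=0$, the error $e=\dot\xi$ solves $\chi(d/dt)e=0$. Every initial triple $(e,\dot e,\ddot e)$ arises for a suitable $b$. Hence $\chi$ is Hurwitz, which is (4).

Suppose that $D\ge\Gamma$. Choose $\tau\ge0$ such that

$$
\frac{\chi(j\omega_*)}{(j\omega_*)^2}=\Gamma e^{-j\omega_*\tau}.
$$

With $b=0$ and $\delta=\Gamma$, the function $\xi=\cos\omega_*t$ is a solution. This contradicts (ii), so (iii) holds. ∎

### D. Proof of Theorem 2

*Energy gain.* At the equilibrium, $V(0)=0$. Inequality (23) with $\mu=\mu_*$ gives (10). For the extremal linear plant with $w=\sin\omega_*t$, the ratio $\|z\|_T/\|w\|_T$ tends to $\Gamma^{-1}$. This proves (a).

*Peak bound.* The function $4\alpha\beta$ equals $0$ at $k/p$ and $\Gamma^2$ at $\mu_*$. The solution $\mu$ in (b) therefore exists and lies in $[k/p,\mu_*)$. Inequality (11) follows from (23) and $W\ge0$.

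*Sharpness.* For the extremal linear plant, $R=\alpha z-m$. Put

$$
V_0=\tfrac12z^2+\tfrac r2y^2+\frac{m^2}{2\mu\alpha}.
$$

Along (22) we have $\dot V_0=-\beta z^2-R(R-d)/\alpha$. Since $4\alpha\beta=D^2$, this can be written as

$$
4\alpha\dot V_0=d^2-D^2z^2-(d-2R)^2. \tag{26}
$$

Under the feedback $d=2R$, the characteristic polynomial of (22) is

$$
(s^2+\beta s+r)(s-\mu)-\alpha s^2=-\chi_\mu(-s).
$$

By Lemma 2, all its roots have positive real parts. So the solution ending at a prescribed point $(y,z,m)=(y_1,z_1,0)$ tends to zero in backward time. By (26), the integral of $d^2-D^2z^2$ over its whole past equals $2\alpha(z_1^2+ry_1^2)$.

The linear system (5) is controllable. A sufficiently early point of this solution can therefore be reached from the origin in unit time, with $d$ and $z$ arbitrarily small in $L^2$. Joining the two pieces shows that the infimum is as stated. ∎

### E. Proof of Proposition 1

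Put $A=a-\mu=\alpha+\beta$. The constraint $\mu<q$ means $A>D$. The inequality that $p$ exceeds the bracket defining $\Pi_D(q)$ is

$$
4\beta>\big(\sqrt{A+D}-\sqrt{A-D}\big)^2=2A-2\sqrt{A^2-D^2}. \tag{27}
$$

Equivalently, $\alpha-\beta<\sqrt{A^2-D^2}$.

Assume (iii). At $\mu_*$ we have $A\ge2\sqrt{\alpha\beta}=\Gamma>D$ and

$$
(\alpha-\beta)^2=A^2-\Gamma^2<A^2-D^2.
$$

Thus $0<\mu_*<q$, and (27) holds at $\mu_*$. This gives (13).

Conversely, let $k>0$ and suppose that (27) holds for some $\mu\in(0,q)$. Then $\beta>0$, so $p>k/\mu>k/a$, and (4) holds. There are two cases.

- If $\alpha\ge\beta$, squaring $\alpha-\beta<\sqrt{A^2-D^2}$ gives $4\alpha\beta>D^2$.
- If $\alpha<\beta$, note that $\alpha>\beta$ at $k/p$. So $\alpha=\beta$ at some $\mu'\in(k/p,\mu)$, and there $4\alpha\beta=(a-\mu')^2>D^2$.

In both cases, Lemma 2 gives $\Gamma>D$.

Finally, the bracket defining $\Pi_L(q)$ is continuous for $\mu\in(0,q]$ and tends to infinity as $\mu\to0$. It therefore attains its minimum on $(0,q]$. It is strictly increasing in $L$ and equals $k/\mu$ when $L=0$. The last assertions follow. ∎

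### F. Proof of Proposition 2

If (4) fails, regulation already fails with $w=0$. So assume (4). Take $y^*=0$, $Q>a$, and

$$
f=L_1x_1+L_2x_2+u-(Q-a)x_2^+\in\mathcal F.
$$

In (5), the damping coefficient is then $Q$ for $z\le0$ and $a$ for $z\ge0$. We construct a periodic trajectory.

*Slow descent.* For large $Q$, the polynomial $s^3+Qs^2+ps+k$ has roots $-\lambda\pm j\omega$ with $\omega\sim\sqrt{k/Q}$ and $\lambda=O(1/Q)$. To see this, substitute $s=s'/\sqrt Q$ and perturb the simple roots of $s'^2+k$. On $[0,\pi/\omega]$, set

$$
y=e^{-\lambda t}\Big(\cos\omega t+\frac\lambda\omega\sin\omega t\Big),\qquad
z=\dot y\le0,\qquad x=-\frac{\dot z+Qz+py}k.
$$

This solves (5) with $d=0$. It runs from $(-X,1,0)$ to $(\theta X,-\theta,0)$, where

$$
X=\frac{p-\lambda^2-\omega^2}k\to\frac pk,\qquad \theta=e^{-\lambda\pi/\omega}\to1
$$

as $Q\to\infty$. On this arc, $\int y^2\,dt\sim\pi/(2\omega)\to\infty$.

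*Return.* Hold $y=-\theta$ for the time

$$
t_1=\frac{(1+\theta)X+\pi(1-\theta)/2}{\theta},
$$

which tends to $2p/k$. Then follow $y=\frac{1-\theta}2-\frac{1+\theta}2\cos t$ for $0\le t\le\pi$. The state returns to $(-X,1,0)$. During the return, $z\ge0$, so the required input is $d=\dot z+az+py+kx$. Both this input and the duration are bounded uniformly for large $Q$.

For large $Q$, the integral of $d^2-\varepsilon^2y^2$ over one period is therefore negative. The periodic extension satisfies (14) for some $c$, and its error does not converge.

*Linear members.* A linear member with input coefficient $b_0\ge1$ has characteristic polynomial $s^3+a's^2+p's+b_0k$, where $a'\ge b_0a$ and $p'\ge b_0p$. This polynomial is Hurwitz. The reciprocal gain from $w$ to $e$ at frequency $\omega$ is

$$
\big|p'-\omega^2+j(a'\omega-b_0k/\omega)\big|.
$$

Fix $\omega_0>0$ with $k/a<\omega_0^2<p$. For $\omega\le\omega_0$, the real part is at least $p-\omega_0^2>0$. For $\omega\ge\omega_0$, the imaginary part is at least $a\omega_0-k/\omega_0>0$. These bounds do not depend on the plant. ∎

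## V. Interpretation

### A. The three parts of the damping

The identity $a=\mu+\alpha+\beta$ assigns a task to each part of the damping. The part $\mu$ offsets the integral action. The part $\alpha$ absorbs the input in Lemma 1. The part $\beta$ dissipates $z^2$ directly. The resulting margin is $2\sqrt{\alpha\beta}$, and (20) shows that its best value is the linear margin $\Gamma$.

The term $\mu\beta y$ in (21) makes this division possible. Up to sign, [2] uses the coordinate $kx+\mu z$. In our notation, carrying the input through the estimate in the proof of [2, Theorem 3.1] gives

$$
\dot V\le-(a-\mu)(z-Z)^2-\beta Z^2+(z-Z)d,
$$

where $Z$ is a multiple of a partial derivative of their storage function. For $|d|\le D|z|$, the right side is negative definite in $(z,Z)$ exactly when $\mu<q$ and $4\beta(q-\mu)>D^2$. Optimizing over $\mu$ yields

$$
p>\frac kq+D\sqrt{\frac kq}. \tag{28}
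$$

This is the boundary of Zhang and Guo [4]. By [1, Proposition 1], it lies strictly above $\Pi_D(q)$ when $D>0$.

### B. Relation to linear robustness theory

Passing from a gain bound to robust stability is the small-gain argument [6]. The infimum in Theorem 2(b) is a required supply in the sense of Willems [7]. For the extremal linear plant, $\Gamma$ is a complex stability radius [8], and realizing the critical phase by a delay is a standard device. What Theorems 1 and 2 add is that these linear quantities remain valid for every plant in $\mathcal F$.

This does not follow from stability of the undisturbed class. In Proposition 2, every undisturbed plant is globally regulated and the linear members have a uniform position gain. Nevertheless, the nonlinear class has no finite uniform position gain. That construction uses the arbitrarily large damping permitted by the one-sided bounds.

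## VI. Numerical Illustration

Take $L_1=L_2=1$ and $(k_p,k_i,k_d)=(4,2,5)$, so that $(p,k,a)=(3,2,4)$. Equation (7) becomes $\Omega^3+7\Omega-8=0$, whose positive root is $\Omega=1$. Thus

$$
\omega_*=1,\qquad \Gamma=2\sqrt2,\qquad \mu_*=1,\qquad (\alpha,\beta)=(2,1).
$$

The table compares three tests for these gains.

| Test | Allowed $D$ | Status for the class (3) |
|---|---|---|
| Condition (28) | $D<2$ | Sufficient, not necessary |
| Theorem 1 | $D<2\sqrt2\approx2.83$ | Necessary and sufficient |
| Routh–Hurwitz with $L_2+D$ in place of $L_2$ | $D<10/3$ | Necessary, not sufficient |

For instance, these gains globally regulate

$$
\dot x_2=\sin x_1-x_1^3+\sin x_2-x_2^3+u+u^3+2.5\sin\big(x_2(t-\tau)\big)
$$

for every set point and every constant delay $\tau\ge0$. For $\tau>0$, neither [1] nor [2] covers this plant.

The margin cannot be raised. With the same gains and $y^*=0$, the plant

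$$
\dot x_2=x_1+x_2+u+2\sqrt2\,x_2(t-\pi/4)
$$

has the solution $x_1=\sin t$, $\xi=\cos t$.

For every $f\in\mathcal F$ and every trajectory starting at the equilibrium, (10) and (12) give the sharp bounds

$$
\|\dot e\|_T^2\le\tfrac18\|w\|_T^2,\qquad \dot e(T)^2+3e(T)^2\le\tfrac3{20}\|w\|_T^2.
$$

## VII. Conclusion

For scalar second-order plants with one-sided slope bounds and velocity-driven unmodeled dynamics of gain at most $D$, global PID regulation holds exactly when $\chi$ is Hurwitz and $D<\Gamma$. The Routh–Hurwitz region of [2] and the region of [1] are the cases $D=0$ and $L_2=0$ of this one criterion. For trajectories starting at the equilibrium, the extremal linear plant also determines the worst-case velocity gain and the sharp peak inequality (11). We have not determined the exact region when the unmodeled term is restricted to memoryless time-varying damping.
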